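# Short Rules and Quasi-Polynomial Time in Generalized Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a worst-case guarantee for Rule Ensemble Learning (REL) by generalized Hierarchical Kernel Learning (gHKL). Jawanpuria, Nath and Ramakrishnan (2015) solve this problem, over all $2^p$ conjunctions of $p$ propositions, in time polynomial in the size of a final active set. We show that their active set can have size $2^{\Omega(p)}$ on data with one numerical attribute. We then prove that every rule in an exactly optimal ensemble has $O(d)$ propositions, where $d\le\log_2m$ is the VC dimension of the $m$ training inputs. The bound is independent of the labels, the loss, the regularization parameter $C$ and the block-norm exponent. It yields a deterministic algorithm that reaches accuracy $\epsilon$ in time $p^{O(d)}$ times a polynomial in $m$, $p$ and $\log(2+C/\epsilon)$. This is quasi-polynomial on every input and polynomial when $d$ is bounded. The order of the length bound is optimal, and so is the order of the exponent under the Exponential Time Hypothesis. An extension covers product kernels on directed grids.

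**Keywords:** multiple kernel learning, mixed-norm regularization, rule ensemble learning, active set method, VC dimension

## 1. Introduction

Hierarchical Kernel Learning (HKL), due to Bach (2008), selects kernels from an exponentially large family arranged on a directed acyclic graph. Jawanpuria, Nath and Ramakrishnan (2015), henceforth JNR, extended it to $\ell_1/\ell_\rho$ block-norms and to multiple tasks, and applied it to the lattice of conjunctive rules. Their main computational result for this application (JNR, Theorem 7) is a running time of $O(m^3W^3\log W+m^2W^2p)$, where $W$ is the size of the final active set. Their Corollary 6 is a result of the same kind for other kernels.

These guarantees leave $W$ uncontrolled, and the difficulty is real. We give an instance, with $p$ thresholds on one attribute, on which the stopping rule of JNR cannot be met until $W=2^{\Omega(p)}$.

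This paper replaces $W$ by a quantity determined by the unlabeled inputs. Let $d$ be the largest number of propositions that take all $2^d$ combinations of truth values on the sample. The main result is that every optimal ensemble consists of rules of length $O(d)$. The constant depends only on the base $a>1$ of the depth weights used by JNR. The problem over $2^p$ conjunctions therefore has exactly the same solutions as a problem over $p^{O(d)}$ conjunctions.

The proof has two steps. First, suppose that a conjunction agrees on the sample with a sufficiently cheap linear combination of its sub-conjunctions. We show that this conjunction and all its extensions are then absent from every optimum. Second, we construct such a combination for every long conjunction.

The result gives a quasi-polynomial algorithm for all inputs, with logarithmic dependence on the accuracy. It also gives a screening step for the algorithm of JNR, which stays polynomial in $W$ and now satisfies $W\le p^{O(d)}$. We complement these upper bounds with lower bounds on rule length, active set size and running time.

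Section 2 describes the setting and earlier work. Section 3 presents the length bound, and Section 4 derives the algorithms. Section 5 treats directed grids. Section 6 contains the lower bounds, and Section 7 is a summary. The proofs are in Appendix A.

## 2. Related Works

This section recalls the gHKL formulation, the known ways of limiting its search space, and the combinatorial results closest to ours.

### 2.1 Generalized Hierarchical Kernel Learning

Let $\mathcal V$ be the set of subsets of $[p]=\{1,\dots,p\}$. A node $w\in\mathcal V$ represents the conjunction $x^w=\prod_{j\in w}x_j$ on $\{0,1\}^p$, and its *length* is $|w|$. Write $D(v)=\{w:w\supseteq v\}$. A family of nodes is *hull-closed* if it contains all subsets of its members.

There are $T$ tasks, each with $m$ examples $(x_{ti},y_{ti})$. Task $t$ has a vector $e_t$ in a Euclidean space $E$, and $\langle e_s,e_t\rangle$ is the task matrix $B(s,t)$ of JNR (Lemma 2). The predictors are
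$$F_t(x)=\sum_{w}\langle f_w,e_t\rangle x^w-b_t,\qquad f_w\in E .$$
For a single task, $E=\mathbb R$ and $e_1=1$. Given $a>1$, $\rho\in(1,2]$ and $C>0$, the REL problem is
$$\min_{f,b}\ \frac12\Omega(f)^2+C\sum_{t,i}\ell\big(y_{ti},F_t(x_{ti})\big),\qquad \Omega(f)=\sum_{v\in\mathcal V}a^{|v|}\|f_{D(v)}\|_\rho, \tag{1}$$
where $\|f_{D(v)}\|_\rho=(\sum_{w\in D(v)}\|f_w\|^\rho)^{1/\rho}$. Since $\|f_v\|\le\|f_{D(v)}\|_\rho\le\sum_{w\in D(v)}\|f_w\|$, we have
$$\sum_wa^{|w|}\|f_w\|\ \le\ \Omega(f)\ \le\ \sum_w(1+a)^{|w|}\|f_w\|. \tag{2}$$

We write $q=\rho/(\rho-1)$. The set of distinct training inputs is $X$, and $N=|X|\le mT$. In statements about algorithms and lower bounds, $a$ is rational, and $a$, $\rho$ and $\max_t\|e_t\|$ are constants. Upper bounds count arithmetic operations, including powers.

### 2.2 Active Sets and Pruning

Consider one task and the hinge loss. For a hull-closed $\mathcal U\subseteq\mathcal V$, Theorem 3 of JNR shows that the value of (1) restricted to $\mathcal U$ is
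$$\min_\eta\max_\alpha\ G_{\mathcal U}(\eta,\alpha),\qquad G_{\mathcal U}=\mathbf 1^\top\alpha-\tfrac12\Gamma_{\mathcal U},\qquad \Gamma_{\mathcal U}=\Big(\sum_{w\in\mathcal U}\zeta_w(\eta)\,|g_w(\alpha)|^q\Big)^{2/q}. \tag{3}$$
Here $g_w(\alpha)=\sum_i\alpha_iy_ix_i^w$ and $\zeta_w(\eta)=(\sum_{v\subseteq w}a^{\rho|v|}\eta_v^{1-\rho})^{1/(1-\rho)}$. The constraints are $\eta\ge0$, $\sum_v\eta_v\le1$, $0\le\alpha\le C$ and $\sum_i\alpha_iy_i=0$. The *gap* of a pair on $\mathcal U$ is $\max_{\alpha'}G_{\mathcal U}(\eta,\alpha')-\min_{\eta'}G_{\mathcal U}(\eta',\alpha)$.

Let $\mathcal W\subseteq\mathcal U$ be hull-closed, and let $(\eta,\alpha)$ have gap $\epsilon_{\mathcal W}\le\epsilon$ on $\mathcal W$. By Theorem 5 of JNR, its gap on $\mathcal U$ is at most $\epsilon$ if every minimal element $u$ of $\mathcal U\setminus\mathcal W$ satisfies
$$\sum_{w\in\mathcal U\cap D(u)}\frac{g_w(\alpha)^2}{a^{2|u|}(1+a)^{2(|w|-|u|)}}\ \le\ \Gamma_{\mathcal W}(\eta,\alpha)+2(\epsilon-\epsilon_{\mathcal W}). \tag{4}$$
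For $\mathcal U=\mathcal V$ the left side can be evaluated in polynomial time. Their algorithm adds violating nodes to $\mathcal W$ until none remain.

Other methods search the conjunctions by column generation (Wei et al., 2019) or discard them by safe pruning (Nakagawa et al., 2016). These use the labels and a current solution. For a model closely related to gHKL, Song et al. (2026) show that the expected admission score of a conjunction decays exponentially with its length when the features are independent. Their cutoff depends on the admission tolerance.

An elementary cutoff is also available for (1). By (2), deleting the rules longer than $k$ from an optimum changes each prediction by at most $a^{-k}\sqrt{2Cm}$. This gives an approximation in time $p^{O(\log(Cm/\epsilon))}$. That time is exponential in the number of bits of $C$ and $\epsilon$, and it does not benefit from a small $d$. The argument also gives no bound on the rules in the exact optimum.

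### 2.3 Conjunctions on a Small Set

A set $u$ of propositions is *shattered* if the points of $X$ take all $2^{|u|}$ patterns on $u$. The VC dimension $d$ is the largest size of a shattered set. The Sauer–Shelah lemma states that at most $\sum_{i\le d}\binom ki$ patterns occur on any $k$ propositions (Sauer, 1972; Shelah, 1972).

We also use the dimension $h(X)$ of Littlestone (1988). Put $X_{j,c}=\{x\in X:x_j=c\}$. Then $h(X)=0$ if $X$ is a single point, and otherwise
$$h(X)=\max_j\ \big(1+\min\{h(X_{j,0}),h(X_{j,1})\}\big),$$
where $j$ ranges over the coordinates that are not constant on $X$. Induction gives $d\le h(X)\le\log_2N$.

It is known that conjunctions of length at most $d$ span all functions on $X$ (Frankl and Pach, 1983; Smolensky, 1997). Related logarithmic bounds occur for inclusion–exclusion (Kahn et al., 1996) and for non-derivable itemsets (Calders and Goethals, 2002). Goaoc et al. (2015) construct inclusion–exclusion formulas of quasi-polynomial size with coefficients $\pm1$.

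These works are the closest precedents for Lemma 2 below. Spanning alone is insufficient here, since a regularizer may prefer one long rule to short rules with large coefficients. Our control of the coefficients uses the splitting principle of Littlestone (1988), with a count like that of Ben-David et al. (2009).

## 3. The Length of Optimal Rules

This section identifies a small family of conjunctions that supports every solution of (1).

### 3.1 Reducible Conjunctions

For a multilinear polynomial $P=\sum_vc_vx^v$, define
$$\operatorname{cost}(P)=\sum_v(1+a)^{|v|}|c_v| .$$
Call $u$ *reducible* if some multilinear $P$ in the variables of $u$ agrees with $x^u$ on $X$ and has $\operatorname{cost}(P)<a^{|u|}$. The *core* $\mathcal R$ is the family of conjunctions that have no reducible subset. It is hull-closed, contains $\emptyset$, and depends only on $X$ and $a$.

**Lemma 1** *Let $P$ witness that $u$ is reducible. For every $f$ there is an $f'$ with the same predictions on $X$ such that*
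$$\Omega(f')\le\Omega(f)-\big(a^{|u|}-\operatorname{cost}(P)\big)\|f_{D(u)}\|_\rho .$$

The proof is in Appendix A.1. One identity for $u$ thus removes all of $D(u)$.

As an example, suppose that each proposition fails on exactly one input, and that these inputs are different. All $2^p$ conjunctions are then distinct functions on $X$, so removing duplicates achieves nothing. However, $x^u=\sum_{j\in u}x_j-(|u|-1)$ on $X$. For $a=2$ and $|u|=4$ this costs $15<16$. No optimal rule has more than three propositions.

### 3.2 Long Conjunctions Are Reducible

The next lemma supplies a cheap identity on any sample.

**Lemma 2** *Let $Y$ be a nonempty subset of a Boolean cube with $h(Y)\le h$, and let $u$ be a set of $k$ coordinates. There is a multilinear $P$ in the variables of $u$ that agrees with $x^u$ on $Y$ and satisfies*
$$\operatorname{cost}(P)\le S(k,h):=\sum_{i=0}^h\binom ki(2+a)^i .$$

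The proof is in Appendix A.2. For fixed $h$ this cost is polynomial in $k$, whereas the threshold $a^k$ is exponential. The following constant bounds the point where they cross:
$$\kappa=\kappa(a)=\min_{0<t<\frac{a-1}{a+2}}\ \frac{\ln(1/t)}{\ln\big(a/(1+(2+a)t)\big)}. \tag{5}$$

We can now state the main result.

**Theorem 3** *For any $a>1$, $\rho\in(1,2]$, $C>0$, labels, loss function and number of tasks, every minimizer of (1) vanishes outside the core $\mathcal R$. The greatest length $L$ of a conjunction in $\mathcal R$ satisfies*
$$d\ \le\ L\ \le\ \min\big\{\kappa\,h(X),\ \ 2\kappa\log_2(3\kappa)\,d\big\}.$$
*In particular, $L\le\kappa\log_2N$ and $|\mathcal R|\le1+p^L$.*

The proof is in Appendix A.3. For $a=2$, the value used in the experiments of JNR, the choice $t=1/20$ gives $\kappa<5.87$. The choices $t=1/2$ and $t=\ln a/\ln(1/\ln a)$ give, respectively,
$$\kappa\le1+O(1/a)\quad(a\to\infty),\qquad \kappa\le(1+o(1))\frac{\ln(1/\ln a)}{\ln a}\quad(a\to1). \tag{6}$$

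The core does not depend on $C$, $\rho$ or the labels. It can therefore be computed once for a whole regularization path and for all one-versus-rest tasks.

## 4. Optimization Algorithm

This section uses one task and the hinge loss, as in Theorem 7 of JNR. Reducibility of $u$ is decided by a linear program, which minimizes $\operatorname{cost}(P)$ subject to $P=x^u$ on $X$. One can therefore build the core level by level and solve (1) on it.

**Theorem 4** *A deterministic algorithm computes an $\epsilon$-optimal solution of (1), and its objective value, in time polynomial in $m$, $p$, $|\mathcal R|$ and $\log(2+C/\epsilon)$. This time is at most*
$$p^{O(d)}\cdot\operatorname{poly}\big(m,p,\log(2+C/\epsilon)\big),\qquad d\le\log_2m .$$
*A second deterministic algorithm does the same in time*
$$|\mathcal R|\cdot\operatorname{poly}(m,p,C,1/\epsilon)\ \le\ p^{\kappa\log_2m}\cdot\operatorname{poly}(m,p,C,1/\epsilon).$$

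The proof is in Appendix A.4. Neither algorithm needs to know $d$.

The first bound is polynomial whenever $d$ is bounded. For example, let the propositions be arbitrary linear inequalities in $n$ real attributes. Then $d\le n$, because $n+1$ halfspaces in $\mathbb R^n$ cannot realize all $2^{n+1}$ patterns. Ensembles of oblique rules in fixed dimension can thus be optimized in polynomial time. There may still be $2^p$ distinct rules, since points in convex position in the plane realize the example of Section 3.1.

Often only a small part of the core is needed. Algorithm 1 adds the reducibility test to the active set method of JNR.

---
**Algorithm 1** Screened Active Set Algorithm

**Input:** training data, $C$ and a tolerance $\epsilon$.

1. Set $\mathcal W=\{\emptyset\}$.
2. Compute a pair $(\eta,\alpha)$ with gap $\epsilon_{\mathcal W}\le\epsilon$ on $\mathcal W$.
3. Find the minimal elements of $\mathcal V\setminus\mathcal W$ that violate (4) with $\mathcal U=\mathcal V$, and discard the reducible ones.
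4. If any remain, add them to $\mathcal W$ and return to step 2.

**Output:** $\mathcal W,\eta,\alpha$.

---

**Theorem 5** *Algorithm 1 returns an $\epsilon$-optimal $\eta$ for (3) on the full lattice. Its final active set lies in $\mathcal R$, so its size satisfies $W\le1+p^L$. Besides the steps of the algorithm of JNR, it solves at most $Wp$ linear programs, each of size polynomial in $m$.*

The proof is in Appendix A.5. The screening step can save an exponential factor.

**Proposition 6** *Take the examples $z=0,1,\dots,p$ and the propositions $[z\ge j]$ for $j\in[p]$. Label $z=p$ positive and the other examples negative. Let $C=1$ and $\epsilon\le1/2$. The algorithm of JNR terminates only with $W=2^{\Omega(p)}$. Algorithm 1 terminates with $W=p^{O(1)}$, and with $W\le p+1$ when $a=2$.*

The proof is in Appendix A.6.

## 5. Product Kernels on Directed Grids

The argument also applies to the directed grids of Bach (2008), which fall under Corollary 6 of JNR. It requires a normalization and a conditioning assumption.

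Let $\mathcal V=\{0,\dots,J\}^p$ with $J\ge1$, and put $D(v)=\{w:w\ge v\}$ and $|v|=\sum_jv_j$. Node $v$ carries the kernel
$$k_v(x,x')=\prod_jk_{j,v_j}(x_j,x_j'),$$
with feature map $\phi_v=\bigotimes_j\phi_{j,v_j}$ into $\mathcal H_v$. Problem (1) is unchanged, except that $f_v\in\mathcal H_v\otimes E$ and $F_t(x)=\sum_v\langle f_v,\phi_v(x)\otimes e_t\rangle-b_t$. The *order* of $v$ is its number of nonzero coordinates. Put $\omega(l)=1+a+\dots+a^l$.

**Theorem 7** *Suppose that $k_{j,0}\equiv1$ and $k_{j,l}(c,c)\le1$ for all $j,l,c$. Suppose also that, for each $j$, the Gram matrix of $\sum_lk_{j,l}$ on the distinct observed values of attribute $j$ has all eigenvalues at least $\lambda\in(0,1]$. Let*
$$A=\lambda^{-1/2}\sum_{l=0}^J\omega(l),\qquad\gamma=\log_2\frac{4A}{\sqrt a-1},\qquad L'=\lfloor2\gamma\log_aN\rfloor .$$
*Then every minimizer vanishes on all nodes of order greater than $L'$. For the hinge loss, an $\epsilon$-optimal solution can be computed in time $(pJ)^{O(L')}\operatorname{poly}(m,T,p,J,\log(2+C/\epsilon))$.*

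The proof is in Appendix A.7. Two cases with $J=1$ illustrate the assumption.

- For categorical attributes with the equality kernel, $\lambda=1$. Hence $L'=O(\log N)$ for any number of categories.
- For the kernel $e^{-|c-c'|}$ on integer multiples of $\delta\le1$, the Gram matrix is a principal submatrix of a Toeplitz matrix whose symbol is at least $\tanh(\delta/2)$. Hence $L'=O(\log N\cdot\log(2/\delta))$.

## 6. Lower Bounds

We return to REL with one task and the hinge loss, and examine how far Theorems 3 and 4 can be improved.

### 6.1 Rule Length and Active Set Size

Define
$$\kappa_-(a)=\max\Big\{\frac a{a-1},\ \frac{\ln(1/\ln a)}{\ln a}\Big\}.$$

**Proposition 8**

*(i) For all $d,r\ge1$ there is a labeled sample with $m=2^d$, $p=rd$ and VC dimension $d$ that has the following property for $C=1$ and every $\rho\in(1,2]$. The optimum contains a rule of length at least $d$, and every hull-closed family supporting it has at least $(1+p/d)^d$ members.*

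*(ii) For every $h\ge1$ there are a labeled sample with $h(X)\le h$ and a value of $C$ such that, for all $\rho>1$ close enough to $1$, the optimum contains a rule of length $\lfloor\kappa_-(a)h\rfloor$.*

The proof is in Appendix A.9. By (6), $\kappa/\kappa_-$ tends to $1$ both as $a\to1$ and as $a\to\infty$. Among bounds valid for all $\rho$, the constant in $L\le\kappa h(X)$ is therefore asymptotically exact at both ends of the range of $a$.

### 6.2 Running Time

The Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$. Its strong form (SETH) states that for each $\delta>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\delta)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 9** *Fix $a>1$ and $\rho\in(1,2]$. Consider computing the optimal value of (1) to within $\epsilon$, with $C=1/m$.*

*(i) Under ETH, no algorithm does this in time $\varphi(d)\,(mp/\epsilon)^{o(d)}$ for a computable function $\varphi$.*

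*(ii) Under SETH, no algorithm does this in time $p^{(1-\delta)\log_2m}(mp/\epsilon)^{O(1)}$ for a constant $\delta>0$.*

The proof is in Appendix A.10. Part (i) matches the order of the exponent in the first bound of Theorem 4. Part (ii) matches the exponent in the second bound up to the factor $\kappa$, which is $1+O(1/a)$ for large $a$.

## 7. Summary

The earlier guarantee for rule learning by gHKL is polynomial in an active set that can be exponentially large. This paper shows that every optimum lies in a label-independent core whose depth is within a constant factor of the VC dimension of the inputs. The problem can consequently be solved to high accuracy in quasi-polynomial time, and in polynomial time for bounded VC dimension. The order of the length bound is optimal, and under ETH so is the order of the running-time exponent. The best constants for a given pair $(a,\rho)$ remain open.

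## Appendix A.

This appendix proves the results in the order in which they were stated.

### A.1 Proof of Lemma 1

Write $P=\sum_{v\subseteq u}c_vx^v$. Below, $s$ and $s'$ range over the subsets of $[p]\setminus u$. Put
$$Z=\sum_sa^{|s|}\|f_{D(u\cup s)}\|_\rho\ \ge\ \|f_{D(u)}\|_\rho .$$

Let $f^0$ be $f$ with its blocks in $D(u)$ set to zero. The terms of $\Omega$ indexed by $D(u)$ sum to $a^{|u|}Z$ for $f$ and to zero for $f^0$. No other term is larger for $f^0$ than for $f$. Hence
$$\Omega(f^0)\le\Omega(f)-a^{|u|}Z .$$

For $v\subseteq u$, let $f^{(v)}$ have the block $f_{u\cup s}$ at node $v\cup s$ for each $s$, and zero blocks elsewhere. Every node is uniquely of the form $v'\cup s'$ with $v'\subseteq u$. The norm $\|f^{(v)}_{D(v'\cup s')}\|_\rho$ equals $\|f_{D(u\cup s')}\|_\rho$ if $v'\subseteq v$, and is zero otherwise. Therefore
$$\Omega(f^{(v)})=\sum_{v'\subseteq v}a^{|v'|}Z=(1+a)^{|v|}Z .$$

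Set $f'=f^0+\sum_vc_vf^{(v)}$. This replaces each term $f_{u\cup s}\,x^ux^s$ of the predictor by $f_{u\cup s}\,P(x)x^s$, so the predictions on $X$ are unchanged. The triangle inequality gives
$$\Omega(f')\le\Omega(f)-\big(a^{|u|}-\operatorname{cost}(P)\big)Z,$$
which implies the claim. ∎

### A.2 Proof of Lemma 2

We use induction on $k$, for all $Y$ and $h$ together. If $k=0$, take $P=1$. If $h=0$, then $Y$ is one point, and one of the constants $0$ and $1$ works.

Now let $k,h\ge1$. Pascal's rule gives
$$S(k,h)=S(k-1,h)+(2+a)S(k-1,h-1). \tag{7}$$
Choose $j\in u$ and put $u'=u\setminus\{j\}$. By induction, some $Q$ of cost at most $S(k-1,h)$ represents $x^{u'}$ on $Y$. If $x_j$ is constant on $Y$, then $P=0$ or $P=Q$ works.

Otherwise the definition of $h(Y)$ gives a value $c\in\{0,1\}$ with $h(Y_{j,c})\le h-1$. By induction, some $Q_c$ of cost at most $S(k-1,h-1)$ represents $x^{u'}$ on $Y_{j,c}$. Take
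$$P=x_jQ_1\quad\text{if }c=1,\qquad P=Q-(1-x_j)Q_0\quad\text{if }c=0 .$$
Checking $x_j=0$ and $x_j=1$ shows that $P=x^u$ on $Y$ in both cases.

Neither $Q$ nor $Q_c$ involves $x_j$, so $P$ is multilinear. Multiplication by $x_j$ scales the cost by $1+a$, and multiplication by $1-x_j$ scales it by $2+a$. Cost is subadditive, so (7) completes the induction. ∎

### A.3 Proof of Theorem 3

Let $(f,b)$ be a minimizer and let $u$ be reducible. If $f_{D(u)}\ne0$, Lemma 1 lowers $\Omega$ strictly without changing the loss. This is impossible, so $f$ vanishes outside $\mathcal R$.

For $0<t\le1$,
$$S(k,h)\le t^{-h}\sum_{i=0}^k\binom ki\big((2+a)t\big)^i=t^{-h}\big(1+(2+a)t\big)^k .$$
The ratio in (5) exceeds $1$ and tends to infinity at both ends of its interval. Hence the minimum is attained and $\kappa>1$. At the minimizing $t$, the displayed bound is less than $a^k$ whenever $k>\kappa h$. Lemma 2 with $Y=X$ now gives $L\le\kappa h(X)$.

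Next let $u\in\mathcal R$ have length $k$, and let $Y$ be the projection of $X$ onto $u$. Applying Lemma 2 to $Y$ in the same way gives $k\le\kappa h(Y)\le\kappa\log_2|Y|$. With $t=1/(3\kappa)$, the Sauer–Shelah lemma gives
$$|Y|\le\sum_{i\le d}\binom ki\le t^{-d}(1+t)^k\le t^{-d}e^{tk}.$$
Thus $k\le\kappa d\log_2(3\kappa)+k(\log_2e)/3$. Since $(\log_2e)/3<1/2$, we obtain $k\le2\kappa\log_2(3\kappa)\,d$.

If $u$ is shattered, the only multilinear polynomial in its variables that agrees with $x^u$ on $X$ is $x^u$ itself. Its cost is $(1+a)^{|u|}\ge a^{|u|}$, so $u$ is not reducible. Subsets of a shattered set are shattered. Hence $u\in\mathcal R$, which shows that $L\ge d$.

Finally, every nonempty set of size at most $L$ is the set of entries of an $L$-tuple. This gives $|\mathcal R|\le1+p^L$. ∎

### A.4 Proof of Theorem 4

*Building the core.* A nonempty node belongs to $\mathcal R$ exactly when all its parents do and it is not reducible. Starting from $\emptyset$, we therefore test at most $p|\mathcal R|$ nodes. Each has length at most $L+1$, so its linear program has $O(2^{L+1})=O(m^\kappa)$ variables and at most $m$ equality constraints. The core is built in time $|\mathcal R|\operatorname{poly}(m,p)$.

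*Bounding the solution.* The objective at zero is $Cm$. By (2), it suffices to consider $\|f\|_1\le R:=\sqrt{2Cm}$. Clipping $b$ to $[-1-R,1+R]$ then does not increase the hinge loss. So a minimizer exists in this region, and by Theorem 3 it is supported on $\mathcal R$.

On this region, with support in $\mathcal R$, the objective is at most
$$V=Cm\big((1+a)^{2L}+2+2R\big).$$
After tabulating the rules on the sample, a value and a subgradient cost $O((m+2^L)|\mathcal R|)$ operations. If $\epsilon\ge Cm$, the zero solution suffices, so assume $\epsilon<Cm$.

*First algorithm.* Consider a convex function with values in $[0,V]$ on a convex body in dimension $n$, with outer and inner radii in ratio $\tau$. The ellipsoid method minimizes it to accuracy $\epsilon$ in $O(n^2\log(2\tau V/\epsilon))$ steps (Bubeck, 2015, Theorem 2.4). Here $n=|\mathcal R|+1$, and rescaling $f$ and $b$ separately makes $\tau=O(\sqrt n)$.

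To bound $\log(V/\epsilon)$ when $C$ is large, we may replace $R$ by $\min\{R,R_0\}$ for an a priori bound $R_0$ on $\Omega$ at the optimum. Clipping the optimal predictions to $[-1,1]$ does not increase the loss. The clipped values are interpolated by a combination of the $N$ point indicators of $X$, each of cost at most $(2+a)^p$. This interpolant with its majority labels as values minimizes the hinge loss over all predictors, so an optimum has $\Omega\le R_0:=m(2+a)^p$. With this replacement, $\log(V/\epsilon)$ is polynomial in $m$, $p$ and $\log(2+C/\epsilon)$. The first bound follows.

*Second algorithm.* The region lies in the $\ell_1$ ball of radius $R'=2R+1$. By (2), all subgradients on that ball have entries bounded by $H=(1+a)^{2L}R'+Cm$. Write the ball as the image of a simplex with $2n$ vertices. Entropic mirror descent reaches accuracy $\epsilon$ in $O(1+(R'H/\epsilon)^2\log(2n))$ steps (Beck and Teboulle, 2003). Both $2^L$ and $(1+a)^L$ are polynomial in $m$, and $\log n=O(p)$. The second bound follows. ∎

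### A.5 Proof of Theorem 5

A node is added only if it is not reducible and all its proper subsets are in $\mathcal W$. By induction, $\mathcal W$ is hull-closed and contained in $\mathcal R$. Every pass except the last enlarges $\mathcal W$, so the algorithm terminates.

At termination, let $u$ be minimal in $\mathcal R\setminus\mathcal W$. It is also minimal in $\mathcal V\setminus\mathcal W$, and it is not reducible. It therefore satisfies (4) with $\mathcal U=\mathcal V$. Deleting nonnegative terms shows that it satisfies (4) with $\mathcal U=\mathcal R$. The gap on $\mathcal R$ is thus at most $\epsilon$.

Extending $\eta$ by zeros gives $\zeta_w(\eta)=0$ outside $\mathcal W$. Hence $\max_\alpha G_{\mathcal V}(\eta,\alpha)=\max_\alpha G_{\mathcal R}(\eta,\alpha)$. The optimal values on $\mathcal R$ and $\mathcal V$ agree by Theorem 3, so $\eta$ is $\epsilon$-optimal on $\mathcal V$.

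Every tested node is a child of an active node and needs testing only once. The size of each test was bounded in Appendix A.4. ∎

### A.6 Proof of Proposition 6

The predictions at $z=p$ and $z=p-1$ differ by at most $\|f\|_1\le\Omega(f)$. The objective is therefore at least $\frac12\Omega(f)^2+2-\Omega(f)\ge\frac32$.

Let $(\eta,\alpha)$ be the final pair of the algorithm of JNR, and let $\alpha_+$ be the multiplier of the positive example. The negative multipliers sum to $\alpha_+$. Since the gap is at most $1/2$, we have $2\alpha_+=\mathbf 1^\top\alpha\ge1$.

Every $w$ satisfies $|g_w(\alpha)|\le\alpha_+$, with equality when $p\in w$. Also $\zeta_w(\eta)\le a^{-q|w|}\eta_w\le\eta_w$, so $\Gamma_{\mathcal W}\le\alpha_+^2$. The right side of (4) is thus at most $\alpha_+^2+1\le5\alpha_+^2$.

Put $\beta=(1+a)^{-2}$, and keep only the terms with $p\in w$ on the left side of (4). Every minimal $u\notin\mathcal W$ must satisfy
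$$a^{-2|u|}\,\beta\,(1+\beta)^{p-|u|-1}\le5 .$$
This forces $|u|\ge cp-O(1)$, where $c=\ln(1+\beta)/\ln(a^2(1+\beta))>0$. All shorter conjunctions are in $\mathcal W$, so $W=2^{\Omega(p)}$.

The propositions are nested, so $d=1$, and Theorem 5 gives $W=p^{O(1)}$ for Algorithm 1. Moreover $x_ix_j=x_j$ on $X$ for $i<j$. For $a=2$ this costs $3<4$, so every pair is reducible and $|\mathcal R|\le p+1$. ∎

### A.7 Proof of Theorem 7

Put $\omega_v=\prod_j\omega(v_j)=\sum_{v'\le v}a^{|v'|}$. If the only nonzero block of $f$ is $f_v$, then $\Omega(f)=\omega_v\|f_v\|$.

Fix an attribute $j$ and an observed value $c$. The minimum-norm interpolant of the indicator of $c$, for the kernel $\sum_lk_{j,l}$, has squared norm at most $1/\lambda$. So there are vectors $\theta_{c,l}$ such that, on $X$,
$$[x_j=c]=\sum_l\langle\theta_{c,l},\phi_{j,l}(x_j)\rangle,\qquad\sum_l\omega(l)\|\theta_{c,l}\|\le A. \tag{8}$$

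*Claim.* Let $w$ have order $k$, and let $Y\subseteq X$ be nonempty. There are linear maps $M_v:\mathcal H_v\to\mathcal H_w$, indexed by the nodes whose support lies in that of $w$, such that
$$\phi_w(x)=\sum_vM_v\phi_v(x)\quad(x\in Y),\qquad\sum_v\omega_v\|M_v\|\le|Y|^\gamma a^{k/2}.$$

Call the last sum the cost. We prove the claim by induction on $k$. For $k=0$, take the identity map.

For $k\ge1$, choose $j$ with $w_j>0$, and obtain $w'$ from $w$ by setting that coordinate to zero. Let $Y_c=\{x\in Y:x_j=c\}$, and let $c_0$ index a largest class. Put $\psi=\phi_{j,w_j}$ and $\Delta_c=\psi(c)-\psi(c_0)$, so that $\|\Delta_c\|\le2$. On $Y$,
$$\phi_w(x)=\psi(c_0)\otimes\phi_{w'}(x)+\sum_{c\ne c_0}[x_j=c]\,\Delta_c\otimes\phi_{w'}(x),$$
where the sum is over the nonempty classes.

In the first term, substitute the representation of $\phi_{w'}$ on $Y$. Tensoring with $\psi(c_0)$ does not increase its cost.

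In the term for $c$, substitute (8) and the representation $(M_v^c)$ of $\phi_{w'}$ on $Y_c$. This is valid on all of $Y$, because the indicator vanishes outside $Y_c$. Each $M^c_v$ and each $l$ contribute the map
$$\xi\otimes\xi'\ \mapsto\ \langle\theta_{c,l},\xi\rangle\,\Delta_c\otimes M^c_v\xi'$$
at the node obtained from $v$ by setting coordinate $j$ to $l$. That node has weight $\omega(l)\omega_v$, and the map has norm at most $2\|\theta_{c,l}\|\|M_v^c\|$.

For $c\ne c_0$ we have $|Y_c|\le|Y|/2$, and $\gamma\ge1$. The total cost is therefore at most
$$a^{(k-1)/2}\Big(|Y|^\gamma+2A\sum_{c\ne c_0}|Y_c|^\gamma\Big)\le a^{(k-1)/2}|Y|^\gamma\big(1+4A\,2^{-\gamma}\big)=|Y|^\gamma a^{k/2}.$$
This proves the claim.

Now take $Y=X$. Given $f$, delete its block $f_w$, and then add $(M_v^*\otimes I)f_w$ at each node $v$. The predictions on $X$ are unchanged. The deletion lowers $\Omega$ by at least $a^{|w|}\|f_w\|\ge a^k\|f_w\|$. The additions raise it by at most $N^\gamma a^{k/2}\|f_w\|$. If $k>2\gamma\log_aN$, a minimizer must therefore have $f_w=0$.

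The nodes of order at most $L'$ form a hull-closed family of size at most $1+(pJ)^{L'}$. Each block may be restricted to the span of its $mT$ training feature vectors. Factoring their Gram matrix gives Euclidean coordinates for that span. We then use the ellipsoid method as in Appendix A.4, on the region
$$\sum_v\|f_v\|\le R,\qquad |b_t|\le1+R\max_t\|e_t\| .$$

It remains to choose $R$. The value $\sqrt{2CmT}$ is always valid. By (8), a product of $p$ attribute indicators represents any point indicator on $X$ with $\Omega\le A^p$. As in Appendix A.4, comparison with a predictor that minimizes the loss pointwise gives a second bound on $R$ that is independent of $C$. For a fixed task matrix its logarithm is $O(\log N+p\log A)$. Taking the smaller bound gives the stated running time. ∎

### A.8 Samples with Balanced Labels

The remaining proofs use the following observation. Put $g_w=\sum_iy_ix_i^w$ and $\nu=\max_{f\ne0}\langle g,f\rangle/\Omega(f)$. By (2),
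$$\nu\le\max_w|g_w|\,a^{-|w|}\le m. \tag{9}$$

**Lemma 10** *Suppose that $\sum_iy_i=0$ and $C\nu\le1$. With the hinge loss, the optimal value of (1) is $Cm-C^2\nu^2/2$. The optimal $f$ is unique, minimizes $\Psi(f)=\frac12\Omega(f)^2-C\langle g,f\rangle$, and satisfies $\Omega(f)=C\nu$ and $\langle g,f\rangle=C\nu^2$.*

**Proof** The hinge loss is at least $1-yF$, so the objective is at least $Cm+\Psi(f)$. Minimizing first over directions and then over scale shows that $\min\Psi=-C^2\nu^2/2$. The minimum is attained exactly when $\Omega(f)=C\nu$ and $\langle g,f\rangle=C\nu^2$.

For such an $f$ and $b=0$, every prediction has modulus at most $\Omega(f)\le1$. The lower bound is then an equality. This gives the optimal value and shows that every optimal $f$ minimizes $\Psi$.

If $\nu=0$, then $f=0$. Otherwise, two minimizers of $\Psi$ and their midpoint have the same value of $\Omega$. Equality then holds in the triangle inequality for the term $\|f_{D(\emptyset)}\|_\rho$. Since $\rho>1$, the two minimizers are positive multiples of each other, and hence equal. ∎

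### A.9 Proof of Proposition 8

(i) Take one example for each $z\in\{0,1\}^d$, with label $(-1)^{d-|z|}$. Use $r$ copies of each $z_j$ as propositions. The VC dimension is $d$. We have $g_w=1$ if $w$ contains a copy of every $z_j$, and $g_w=0$ otherwise. Thus $0<\nu\le1$, and Lemma 10 applies with $C=1$.

Since $\langle g,f\rangle>0$, some selected rule contains a copy of every $z_j$. By uniqueness, $f$ is invariant under permutations of the copies of each variable. A hull-closed family supporting $f$ therefore contains all $(r+1)^d$ conjunctions with at most one copy of each variable.

(ii) Let $p=k=\lfloor\kappa_-h\rfloor$ and $\pi(i)=\sum_{j=1}^h\binom ija^j$. We first show that
$$\pi(i)\ge a^i\qquad(1\le i\le k). \tag{10}$$
For $i\le h$, use the term $j=i$. For $i>h$, it suffices to show that $\binom ih\ge a^{i-h}$.

If $i\le ha/(a-1)$, this follows from $\binom i{i-h}\ge(i/(i-h))^{i-h}$. Otherwise put $\theta=\ln a$ and $x_0=\ln(1/\theta)/\theta$. Then
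$$x_0\ge i/h>a/(a-1)\ge1/\theta,$$
so $\ln x_0\ge\ln(1/\theta)=\theta x_0$. The concave function $\ln x-\theta(x-1)$ is nonnegative at $1$ and at $x_0$, and hence at $i/h$. Thus $\binom ih\ge(i/h)^h\ge a^{i-h}$, which proves (10).

To construct the sample, identify $w$ with its indicator vector. At the input whose set of zero coordinates is $Z$, we have $x^w=\prod_{j\in Z}(1-w_j)$. These functions of $w$, for $|Z|\le h$, form a basis of the multilinear polynomials of degree at most $h$. The function
$$\pi(|w|)=\sum_{1\le|s|\le h}a^{|s|}\prod_{j\in s}w_j$$
is such a polynomial, and its coordinates in this basis are rational.

Multiply these coordinates by a positive integer $M$ that clears their denominators. Use the absolute values as multiplicities of the inputs, and the signs as labels. The resulting sample has $g_w=M\pi(|w|)$. Its labels are balanced because $\pi(0)=0$.

Each input has at most $h$ zeros, and each passage to a set $X_{j,0}$ in the definition of $h(X)$ fixes one more zero. Hence $h(X)\le h$. Take $C=1/m$, so that Lemma 10 applies.

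Hölder's inequality gives $\Omega(f)\ge2^{-k/q}\sum_w(1+a)^{|w|}|f_w|$. Since $\pi(i)\le(1+a)^i-1$,
$$0<\nu\le2^{k/q}M\big(1-(1+a)^{-k}\big)<M$$
for all $\rho$ close enough to $1$.

Suppose that the optimum has $f_{[k]}=0$. Choose a minimal $u$ with $f_{D(u)}=0$. It is nonempty because $f\ne0$. We use the first-order argument behind the necessary optimality condition of Bach (2008).

Increase $f_u$ from $0$ to $t>0$. Every proper subset $v$ of $u$ has $f_{D(v)}\ne0$, so its term in $\Omega$ changes by $O(t^\rho)=o(t)$. Thus $\Omega$ increases by $a^{|u|}t+o(t)$, and $\Psi$ changes by
$$C\big(\nu a^{|u|}-g_u\big)t+o(t).$$
By (10), $g_u\ge Ma^{|u|}>\nu a^{|u|}$. So $\Psi$ decreases for small $t$, a contradiction. ∎

### A.10 Proof of Theorem 9

We reduce from a covering problem. Given a finite set $\Sigma$ and $M$ boxes $B_i=B_{i1}\times\dots\times B_{ik}\subseteq\Sigma^k$, decide whether some point of $\Sigma^k$ lies in no box. By repeating a box, assume that $M\ge a/(a-1)$. In particular $M\ge2$.

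*Construction.* Let $r=(2kM)^{\lceil q\rceil}$. The propositions are the triples $(j,\sigma,c)\in[k]\times\Sigma\times[r]$, and those with first entry $j$ form group $j$. For every $i\in[M]$ and $z\in\{0,1\}^k$, create two examples.

- In the first, $(j,\sigma,c)$ holds if and only if $z_j=1$. The label is $(-1)^{k-|z|}$.
- In the second, $(j,\sigma,c)$ holds if and only if $z_j=1$ and $\sigma\in B_{ij}$. The label is the opposite one.

The labels are balanced, $m=2^{k+1}M$ and $p=k|\Sigma|r$. Summing over $z$ shows that $g_w=0$ unless $w$ meets every group. If it meets every group, then
$$g_w=M-\#\{i:\ \sigma\in B_{ij}\text{ for all }(j,\sigma,c)\in w\}\in[0,M].$$

*Every point is covered.* A conjunction of length $k$ that meets every group describes a point, so it has $g_w\le M-1$. A longer conjunction has $g_wa^{-|w|}\le Ma^{-k-1}\le(M-1)a^{-k}$. By (9), $\nu\le(M-1)a^{-k}$.

*Some point $(\sigma_1,\dots,\sigma_k)$ is uncovered.* Put weight $r^{-k}$ on each of the $r^k$ conjunctions $\{(j,\sigma_j,c_j):j\in[k]\}$. Then $\langle g,f\rangle=M$ and
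$$\Omega(f)=\sum_{i=0}^k\binom ki(ra)^i\,r^{(k-i)/\rho}\,r^{-k}=(a+r^{-1/q})^k .$$
Therefore $\nu\ge Ma^{-k}(1-kr^{-1/q})\ge(M-\frac12)a^{-k}$.

By Lemma 10 with $C=1/m$, the optimal values in the two cases are separated by at least
$$\frac{M-3/4}{2m^2a^{2k}}\ \ge\ \frac1{2m^2a^{2k}} .$$
Accuracy $\epsilon=1/(5m^2a^{2k})$ thus decides the covering problem. Since $2^k\le m$, the quantity $1/\epsilon$ is polynomial in $m$.

(i) Under ETH, $k$-Clique on $n$ vertices has no algorithm with running time $\varphi(k)n^{o(k)}$ (Chen et al., 2006). Let $\Sigma$ be the vertex set. For each $j<j'$ and each ordered pair $(\sigma,\sigma')$ of equal or nonadjacent vertices, take the box that fixes coordinates $j,j'$ to $\sigma,\sigma'$. The uncovered points are the ordered $k$-cliques. Also $mp/\epsilon\le2^{O(k)}n^{O(1)}$.

Within one group, an example satisfies all propositions, none, or exactly the copies of one vertex. A shattered set cannot contain two copies of the same proposition. It cannot contain three different vertices from one group either, since no example satisfies exactly two of them. Hence $d\le2k$. An algorithm as in (i) would therefore contradict the lower bound for $k$-Clique.

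(ii) We split the variables into blocks, as in Pătraşcu and Williams (2010). Take a formula of fixed clause width with $n$ variables and $M=n^{O(1)}$ clauses. Put $k=\lceil\sqrt n\rceil$, and pad the variables to form $k$ blocks of size $k$. Let $\Sigma=\{0,1\}^k$, and let $B_{ij}$ consist of the assignments to block $j$ that make no literal of clause $i$ true. The uncovered points are the satisfying assignments.

Both $\log_2p$ and $\log_2m$ equal $k+O(\log n)$, and the instance is built in time $2^{O(\sqrt n)}$. An algorithm as in (ii) would decide satisfiability in time $2^{(1-\delta)n+o(n)}$ for every clause width, contradicting SETH. ∎
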